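# Center-Outward Lorenz Curves and Gini Indices with Many Attributes: minimax rates and sharp consistency thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin and Mordant proved that empirical center-outward Lorenz and Kakwani functions are uniformly consistent for a fixed absolutely continuous distribution in a fixed dimension. We give finite-sample bounds for their estimators that require no density and are explicit in the dimension $d$, together with minimax lower bounds. With $n$ observations, these functions can be estimated consistently, uniformly over distributions, if and only if $n^{2/d}/d\to\infty$. For the Gini index the condition is $n^{4/d}/d\to\infty$. For Kakwani functions with bounded attributes and Lipschitz regression, the minimax risk on $[1/2,1]$ is $\min(1,\sqrt d\,n^{-1/d})$ up to universal constants whenever $d\ge220$ and $\log n\le d^2$. The original estimator, on a randomly rotated grid, attains it.

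**Keywords:** Center-outward quantiles, measure transportation, inequality measurement, minimax estimation, growing dimension.

## 1. Introduction

### 1.1 Lorenz curves and the number of attributes

Economic position depends on many attributes, and a definition of the middle class should reflect as many of them as the data allow. Hallin and Mordant (2022) define the middle class of size $u$ as the center-outward quantile region of order $u$ of an attribute vector $X\in\mathbb R^d$. Their Lorenz function $L(u)$ records the contribution of that region to the mean of $X$. Their Kakwani function $K(u)$ does the same for another variable $Y$.

Their main statistical result (Proposition 2) is the uniform strong consistency of the estimators obtained by matching the sample with a grid. It holds for a fixed distribution, and says neither how fast the error decreases nor how many attributes a sample can support. This paper addresses both questions.

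For bounded attributes and $d\ge220$, the results are as follows, with universal constants omitted.

| Target | Upper bound | Lower bound, to be multiplied by $n^{-384/d^2}$ | Uniformly consistent estimation is possible iff |
|---|---|---|---|
| Kakwani function | $\sqrt d\,n^{-1/d}$ | $1\wedge\sqrt d\,n^{-1/d}$ | $n^{2/d}/d\to\infty$ |
| Lorenz function, one component | $\sqrt d\,n^{-1/d}$ | $1\wedge d\,n^{-2/d}$ | $n^{2/d}/d\to\infty$ |
| Gini index | $d^{1/4}n^{-1/d}$ | $1\wedge\sqrt d\,n^{-2/d}$ | $n^{4/d}/d\to\infty$ |

The upper bounds for the curves are uniform in $u$ away from zero. On all of $[0,1]$, and for the Gini index, they carry the square root of a logarithm. The threshold for the curves is unchanged under moment bounds of any order $p>1$.

In particular, no sample size that is merely exponential in $d$ suffices to estimate the contribution of the central half of the population to the mean of a single attribute.

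### 1.2 Organisation of the paper

Section 2 reviews earlier work, and Section 3 introduces the functions, estimators and models. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 derives the consistency thresholds, including almost sure convergence on nonrandom grids.

## 2. A brief history of the estimation problem

### 2.1 Consistency and rates

The asymptotic theory of univariate Lorenz curves goes back to Goldie (1977). Transport-based quantiles are due to Chernozhukov et al. (2017) and Hallin et al. (2021). Lorenz functions were built on them by Hallin and Mordant (2022) and, with the cube as reference, by Fan et al. (2022).

Most quantitative results assume a regular transport map; see Hütter and Rigollet (2021) and Ghosal and Sen (2022). In that setting, González-Sanz, Mordant and Sheng (2026) obtain fast rates for potentials, and Kono (2026) proves central limit theorems for scalar functionals in dimensions two and three. The assumptions of these last two papers exclude the spherical uniform reference, whose density is unbounded.

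Without regularity, Cazelles, Pauwels and Portales (2026) obtain the $L^1$ rate $n^{-1/(4d)}$ for maps from a bounded reference density. The stability estimates of Wang and Wang (2026) allow unbounded reference densities, with Wasserstein exponent below $1/4$. For the uniform distribution on a convex body, the optimal exponent is $1/3$ (OpenAI, 2026). Minimax lower bounds for transportation costs in fixed dimension are given by Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024).

We know of no earlier lower bound or dimension threshold for center-outward Lorenz functions, Kakwani functions or Gini indices.

### 2.2 Origin of the tools

Controlling a transport error by a duality gap and the average regularity of a convex gradient is the approach of Cazelles et al. (2026), of independent work by Mérigot which they discuss, and of Wang and Wang (2026). Lemma 2 is a directional version that tracks the dimension. The order $n^{-2/d}$ of the gap is known from cost estimation (Manole and Niles-Weed, 2024). We derive it from Minty's (1962) parametrization and the multiscale coupling of Dereich et al. (2013).

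The lower bounds use moment matching as in Wu and Yang (2019), and randomly placed atoms as in Niles-Weed and Rigollet (2022). The reflection argument of Lemma 4 and the geometric construction of Section 5 are, to our knowledge, new.

## 3. Center-outward Lorenz and Kakwani functions

Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$. We write $\|\cdot\|$ for the Euclidean norm and $|W|_p=(\mathbb E\|W\|^p)^{1/p}$, with the usual meaning for $p=\infty$.

### 3.1 Population concepts

Let $\mathbb S_d$ be the open unit ball. The spherical uniform $\mathrm U_d$ is the law of $Z=RS$, where $R$ is uniform on $[0,1]$ and $S$ is independent and uniform on the unit sphere.

Let $X\sim\mathrm P$ have a finite mean. By McCann (1995), there is an a.e. unique gradient $Q=\nabla\psi$ of a convex function on $\mathbb S_d$ with $Q(Z)\sim\mathrm P$.

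**Definition 1.** For an integrable real variable $Y$ with regression function $g(x)=\mathbb E[Y\mid X=x]$, the *Lorenz* and *Kakwani functions* are
$$L(u)=\mathbb E[Q(Z)\mathbf 1_{\{R\le u\}}],\qquad K(u)=\mathbb E[g(Q(Z))\mathbf 1_{\{R\le u\}}].$$
For nonnegative attributes with positive means, the *Gini index* is
$$G=\frac2{\sqrt d}\int_0^1\big\|(u,\dots,u)-L(u)\oslash\mathbb EX\big\|\,du,$$
where $\oslash$ is componentwise division.

For absolutely continuous $\mathrm P$, these are the quantities $L_{\mathbf X\pm}$, $K_{Y/\mathbf X\pm}$ and $G_{\mathbf X\pm}$ of Hallin and Mordant.

### 3.2 Grids and empirical counterparts

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample. Match the $X_i$ with a grid of $n$ points of $\mathbb S_d$ so as to minimize the sum of squared distances. Ties are broken by any measurable rule not involving the $Y_i$. If $r_i$ is the norm of the gridpoint assigned to $X_i$, the estimators are
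$$\hat L(u)=\frac1n\sum_iX_i\mathbf 1_{\{r_i\le u\}},\qquad \hat K(u)=\frac1n\sum_iY_i\mathbf 1_{\{r_i\le u\}}.$$
The estimator $\hat G$ is obtained by substituting $\hat L$ and the sample mean $\bar X$ in $G$, with $0/0=0$.

**Definition 2.** A grid $z_1,\dots,z_n$ has *mesh* $(\eta_R,\eta_S)$, where $\eta_R\le1$, if $Z=RS$ can be coupled with a uniform index $I$ and a unit vector $S'$ so that $z_I=R'S'$ with $R'=\|z_I\|$, and almost surely
$$|R-R'|\le\eta_R,\qquad\|S-S'\|\le\eta_S.$$
A *rotated* grid is the image of a grid under a Haar orthogonal matrix independent of the data.

For $n_R\le\sqrt n$, write $n=n_Rn_S+n_0$ with $n_S=\lfloor n/n_R\rfloor$. A *regular* grid consists of $n_0$ copies of the origin and the points $ks_l/(n_R+1)$, for $1\le k\le n_R$ and unit vectors $s_1,\dots,s_{n_S}$.

**Lemma 1.** *The directions $s_l$ can be chosen so that the regular grid has mesh $\eta_R=1/(n_R+1)$, $\eta_S=48\,n_S^{-1/(d-1)}$.*

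*Proof.* Couple the radii monotonically. Since $n_0\le n_S$, this gives $|R-R'|\le1/(n_R+1)$. When $R'=0$, take $S'=S$.

For the directions we follow Feige and Schechtman (2002). Assume $n_S\ge2$ and put $\gamma=2(2/n_S)^{1/(d-1)}$. A cap of Euclidean radius $\gamma$ has probability at least $\frac12(\gamma/2)^{d-1}=1/n_S$ (Ball, 1997, Lemma 2.3). The Voronoi cells of a maximal $2\gamma$-separated set therefore have probability at least $1/n_S$ and diameter at most $4\gamma$.

Take a spanning tree of their adjacency graph and work from the leaves to the root. Join each cell with the remainders left by its children, and cut the union into pieces of probability $1/n_S$. Choose the new remainder, of probability less than $1/n_S$, inside the cell itself. Nothing remains at the root, and every piece has diameter at most $12\gamma$. Choose one direction in each piece. ∎

Two choices of $n_R$ will be used:
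$$n_R=\lfloor n^{1/d}\rfloor\quad\text{gives}\quad\eta_R^2+\eta_S^2\le Cn^{-2/d},\tag{3.1}$$
$$n_R=\lfloor n^{2/(d+3)}\rfloor\quad\text{gives}\quad\eta_R+\eta_S^2\le Cn^{-2/(d+3)}.\tag{3.2}$$

### 3.3 Statistical models

Write $X^{(j)}$ for the $j$th attribute.

**Definition 3.** Let $1<p\le\infty$.

(i) $\mathcal P_{d,p}$ is the set of laws of $X$ with $\max_j|X^{(j)}|_p\le1$ and $|X|_p\le\sqrt d$.

(ii) $\mathcal Q_{d,p}$ is the set of laws of $(X,Y)$ whose $X$-marginal is in $\mathcal P_{d,p}$, with $|Y-g(X)|_2\le1$, $|g(0)|\le1$, and
$$|g(x)-g(x')|\le\sum_j\ell_j|x_j-x'_j|$$
for some $\ell_j\ge0$ with $\sum_j\ell_j\le1$.

(iii) $\mathcal G_d$ is the set of laws on $[0,1]^d$ whose marginal means are at least $1/4$.

For $p\ge2$, the second condition in (i) follows from the first. Since $Y=X^{(j)}$ is allowed in (ii), bounds for $K$ apply to each component of $L$.

## 4. Estimation

### 4.1 The duality gap

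The conjugate $\psi^*(x)=\sup_{z\in\mathbb S_d}\{z\cdot x-\psi(z)\}$ is finite and $1$-Lipschitz. Set
$$\Gamma(z,x)=\psi(z)+\psi^*(x)-z\cdot x\ge0.$$
Then $\Gamma(Z,Q(Z))=0$ almost surely. The variable $\psi(Z)$ is integrable, since it is bounded below and at most $\psi(0)+\|Q(Z)\|$. Let $c_M$ denote the projection of $\mathbb R$ onto $[-M,M]$.

**Lemma 2.** *Let $(Z,X')$ be any pair with $Z\sim\mathrm U_d$. For every unit vector $\theta$, $M>0$ and $u\in(0,1]$,*
$$\mathbb E\big[|c_M(\theta\cdot X')-c_M(\theta\cdot Q(Z))|\mathbf 1_{\{R>u\}}\big]\le\big\{8M\sqrt d\,\log(e/u)\,\mathbb E\Gamma(Z,X')\big\}^{1/2}.$$

*Proof.* In the ball, let $q(z)=c_M(\partial_\theta\psi(z))$, using right derivatives. Outside it, let $q(z)=M\operatorname{sign}(\theta\cdot z)$. Then $q$ is nondecreasing in the direction $\theta$.

Let $z\in\mathbb S_d$ and $t>0$. If $z+t\theta\in\mathbb S_d$, then $\Gamma(z+t\theta,x)\ge0$ and convexity give
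$$c_M(\theta\cdot x)\le q(z+t\theta)+\Gamma(z,x)/t.$$
Otherwise $q(z+t\theta)=M$ and this is trivial. Together with the symmetric lower bound,
$$|c_M(\theta\cdot x)-q(z)|\le\Gamma(z,x)/t+q(z+t\theta)-q(z-t\theta).$$

The density of $\mathrm U_d$ is proportional to $\|z\|^{1-d}$ on the ball. Let $\rho_u$ be this density capped at its value at radius $u$. Including the jump at the unit sphere, the total variation of $\partial_\theta\rho_u$ is
$$\mathbb E|\theta\cdot S|\,\{(d-1)\log(1/u)+1\}\le\sqrt d\,\log(e/u).$$
Consequently,
$$\int\{q(z+t\theta)-q(z-t\theta)\}\rho_u(z)\,dz=\int q(z)\{\rho_u(z-t\theta)-\rho_u(z+t\theta)\}\,dz\le2tM\sqrt d\,\log(e/u).$$
The first integrand is nonnegative, and $\rho_u$ is the density of $\mathrm U_d$ on $\{\|z\|>u\}$. Add $\mathbb E\Gamma(Z,X')/t$ and optimize in $t$. ∎

From now on, $D=\max\{d,5,3p/(p-1)\}$. Thus $D=\max(d,5)$ for $p=\infty$.

**Lemma 3.** *Let $\pi$ be the law of a pair $(V,W)$ of random vectors in $\mathbb R^d$ with $\|V\|\le1$ and $|W|_p\le m$. Let $\hat\pi=\sum_iw_i\delta_{(V_i,W_i)}$ be built from independent copies and fixed probability weights, and put $\nu=1/\sum_iw_i^2$. Then*
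$$\mathbb E\,\inf\int(z-z')\cdot(x-x')\le C_p\,m\,\nu^{-2/D},$$
*where the infimum is over couplings of $(z,x)\sim\pi$ and $(z',x')\sim\hat\pi$.*

*Proof.* Consider the shells $A_0=\{\|x\|\le m\}$ and $A_k=\{2^{k-1}m<\|x\|\le2^km\}$, with masses $\pi_k$. For $k\ge1$ we have $\pi_k\le2^{-(k-1)p}$, and $\pi_k=0$ if $p=\infty$.

On $A_k$, the point $y=z+x/(2^km)$ has norm at most $2$. For two points of $A_k$,
$$(z-z')\cdot(x-x')\le2^km\|y-y'\|^2.$$

Fix $J$. The ball of radius $2$ has nested partitions of levels $0,\dots,J$, trivial at level $0$, with at most $(5\cdot2^j)^d$ cells of diameter at most $4\cdot2^{-j}$ at level $j$. To construct them, project successively onto $2^{-j}$-nets for $j=J,\dots,1$. Through $y$, they induce partitions of every shell.

Match as much mass as possible within the cells of level $J$, then within those of level $J-1$, and so on. Finally match the rest across shells, where the cost is at most $2\|x\|+2\|x'\|$.

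After stage $j$, the unmatched mass in $A_k$ is $\sum_B|\pi(B)-\hat\pi(B)|$, summed over its cells of level $j$. By Cauchy–Schwarz, its expectation is at most
$$\min\big\{2\pi_k,\ (5\cdot2^j)^{d/2}(\pi_k/\nu)^{1/2}\big\}.$$
The cost of the first stage vanishes as $J\to\infty$. The expected infimum is therefore at most
$$Cm\sum_k2^k\pi_k\sum_{j\ge0}4^{-j}\min\big\{1,(5\cdot2^j)^{D/2}(\nu\pi_k)^{-1/2}\big\}.$$
Since $D/2\ge5/2$, splitting the inner sum at $5\cdot2^j=(\nu\pi_k)^{1/D}$ bounds it by $C(\nu\pi_k)^{-2/D}$. Finally, $\sum_k2^k\pi_k^{1-2/D}\le C_p$, because $p(1-2/D)\ge1+(p-1)/3$. ∎

We next compare the empirical matching with $Q$. Draw the coupling of Definition 2 independently of the sample and the rotation. If the grid is rotated, apply the same rotation to $S$ and $S'$. Write $\mathbb E'$ for expectation given the sample and the rotation; under it, $Z\sim\mathrm U_d$.

Let $X'$ be the observation matched with the selected gridpoint $Z'=R'S'$. Let $X''$ be the image of $Z$ under the optimal map from $\mathrm U_d$ to the empirical distribution $\mathrm P_n$ of the $X_i$. Both $X'$ and $X''$ have conditional law $\mathrm P_n$ and unconditional law $\mathrm P$. Put
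$$\hat{\mathcal E}=\mathbb E'\Gamma(Z,X'),\qquad\mathcal E_n=\mathbb E'\Gamma(Z,X'').$$

**Lemma 4.** *For $\mathrm P\in\mathcal P_{d,p}$ we have $\mathbb E\mathcal E_n\le C_p\sqrt d\,n^{-2/D}$ and $\mathbb E\hat{\mathcal E}\le C_p\sqrt d\,\Delta$, where*
$$\Delta=\begin{cases}n^{-2/D}+\eta_S^2+\eta_R^{2-1/p}&\text{for a rotated grid,}\\ n^{-2/D}+\eta_S+\eta_R&\text{for a nonrandom grid.}\end{cases}$$

*Proof.* The quantity $\mathcal E_n$ is the minimum of $\int\Gamma$ over couplings of $\mathrm U_d$ and $\mathrm P_n$. For $x=Q(z)$ and $x'=Q(z')$,
$$\Gamma(z,x')\le\Gamma(z,x')+\Gamma(z',x)=(z-z')\cdot(x-x').$$
Lemma 3, applied to $(Z,Q(Z))$, gives the first claim.

Optimality of the matching yields $\mathbb E'[Z'\cdot X']\ge\mathbb E'[Z'\cdot X'']$. Hence
$$\hat{\mathcal E}-\mathcal E_n=\mathbb E'[Z\cdot(X''-X')]\le\mathbb E'[(Z'-Z)\cdot(X'-X'')].\tag{4.1}$$
As $\|Z'-Z\|\le\eta_R+\eta_S$, this settles the nonrandom case.

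For a rotated grid, define unit vectors by two reflections:
$$S_+=2(S\cdot S')S'-S,\qquad S_-=2(S\cdot S_+)S-S_+.$$
They satisfy $\|S_+-S\|\le2\eta_S$ and $\|S_\pm-S'\|\le3\eta_S$. The identities
$$S_++S-2S'=-\|S'-S\|^2S',\qquad S_-+S_+-2S=-\|S_+-S\|^2S$$
give $\|S_\pm-S\mp2(S'-S)\|\le5\eta_S^2$.

Let $\mathcal I=\{r:2\eta_R<r<1-2\eta_R\}$ and $H=(R'-R)\mathbf 1_{\{R\in\mathcal I\}}$. The points $Z_\pm=(R\pm2H)S_\pm$ belong to $\mathbb S_d$, and
$$\|Z_\pm-Z\mp2(Z'-Z)\|\le\varsigma:=5\eta_S^2+6\eta_R\eta_S+2\eta_R\mathbf 1_{\{R\notin\mathcal I\}}.$$
Adding the inequalities $\Gamma(Z_+,X')\ge0$ and $\Gamma(Z_-,X'')\ge0$ gives
$$2(Z'-Z)\cdot(X'-X'')\le\Gamma(Z,X')+\Gamma(Z,X'')+\psi(Z_+)+\psi(Z_-)-2\psi(Z)+\varsigma(\|X'\|+\|X''\|).$$
Combining this with (4.1) and Hölder's inequality,
$$\mathbb E\hat{\mathcal E}\le3\,\mathbb E\mathcal E_n+\mathbb E[\psi(Z_+)+\psi(Z_-)-2\psi(Z)]+C\sqrt d\,(\eta_S^2+\eta_R^{2-1/p}).\tag{4.2}$$

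The middle term vanishes if $\mathcal I$ is empty, so assume it is not. Because of the rotation, each of $S,S_+,S_-$ is uniform and independent of $(R,R')$. The function $\Lambda(r)=\mathbb E\psi(rS)$ is convex and even. For $0\le r<1-2\eta_R$, its increments satisfy
$$0\le a(r):=\Lambda(r+2\eta_R)-\Lambda(r)=\mathbb E[S\cdot Q(Z)\mathbf 1_{\{r<R<r+2\eta_R\}}]\le\sqrt d\,(2\eta_R)^{1-1/p}.$$
By convexity, the middle term of (4.2) is at most
$$\int_{\mathcal I}\{a(r)-a(r-2\eta_R)\}\,dr\le\int_{1-4\eta_R}^{1-2\eta_R}a(r)\,dr\le4\sqrt d\,\eta_R^{2-1/p}.\qquad∎$$

### 4.2 Estimation of Lorenz functions, Kakwani functions and Gini indices

For $\varepsilon\in[0,1]$, put
$$\Phi_{\varepsilon,p}(x)=\Big\{x\log\frac e{\max(\varepsilon,x)}\Big\}^{(1-1/p)/2}\quad(0<x\le1),\qquad\Phi_{\varepsilon,p}(x)=1\quad(x>1).$$

**Proposition 1.** *Let $n\ge1$, $d\ge2$, $1<p\le\infty$ and $\varepsilon\in[0,1]$, and let $\Delta$ be as in Lemma 4.*

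(i) *For every law in $\mathcal Q_{d,p}$,*
$$\mathbb E\sup_{\varepsilon\le u\le1}|\hat K(u)-K(u)|\le C_p\,\Phi_{\varepsilon,p}(d\Delta).$$

(ii) *For every law in $\mathcal P_{d,p}$,*
$$d^{-1/2}\,\mathbb E\sup_{\varepsilon\le u\le1}\|\hat L(u)-L(u)\|\le C_p\,\Phi_{\varepsilon,p}(\sqrt d\,\Delta).$$

(iii) *For every law in $\mathcal G_d$, with $p=\infty$, we have $\mathbb E|\hat G-G|\le C\,\Phi_{0,\infty}(\sqrt d\,\Delta)$.*

*Proof.* (i) Put $x=d\Delta$. Since $\mathbb E|Y|\le3$, we may assume $x\le1$. Let
$$u_0=\max(\varepsilon,x),\qquad M=\{x\log(e/u_0)\}^{-1/(2p)}\ge1,\qquad\Phi=\Phi_{\varepsilon,p}(x).$$
Then $M\{x\log(e/u_0)\}^{1/2}=\Phi$, and $M^{1-p}=\Phi$ for finite $p$.

Let $g_M$ be $g$ composed with $c_M$ in every coordinate. We have $|g_M|\le2M$ and $\mathbb E|g(X)-g_M(X)|\le\Phi$; for $p=\infty$ this expectation is zero.

Given the $X_i$ and the grid, the residuals $Y_i-g(X_i)$ are independent and centered. Order them by $r_i$ and apply Doob's inequality. It follows that replacing $Y_i$ by $g_M(X_i)$ in $\hat K$, and $g$ by $g_M$ in $K$, changes the expected supremum by at most $2n^{-1/2}+2\Phi$.

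The modified estimator is $\mathbb E'[g_M(X')\mathbf 1_{\{R'\le u\}}]$. Its error is within $4M\eta_R$ of
$$W(u)=\mathbb E'\big[\{g_M(X')-g_M(Q(Z))\}\mathbf 1_{\{R\le u\}}\big].$$
Applying Lemma 2 under $\mathbb E'$ to each coordinate,
$$|W(u)|\le4Mu,\qquad\sup_{u\ge u_0}|W(u)|\le|W(1)|+\{8M\sqrt d\,\log(e/u_0)\,\hat{\mathcal E}\}^{1/2}.\tag{4.3}$$
For $\varepsilon\le u<u_0$, the first bound gives $4Mx$. Also, $W(1)$ is a centered sample mean, so $\mathbb E|W(1)|\le2Mn^{-1/2}$. Each of $x$, $\eta_R$ and $n^{-1/2}$ is at most $\sqrt x$. Lemma 4 and Jensen's inequality conclude.

(ii) Take $x=\sqrt d\,\Delta$, which we may again assume to be at most $1$, and define $u_0,M,\Phi$ accordingly. Set
$$\Theta=\frac1n\sum_i(\|X_i\|-M\sqrt d)_++\mathbb E(\|X\|-M\sqrt d)_+.$$
Then $\mathbb E\Theta\le2\sqrt d\,\Phi$. Radial truncation at $M\sqrt d$ also gives $\mathbb E\|\bar X-\mathbb EX\|\le\sqrt d\,(Mn^{-1/2}+2\Phi)$.

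Repeat the argument of (i) for $\theta\cdot X$, clipped at $M\sqrt d$. Simultaneously for all unit vectors $\theta$ and all $u\ge\varepsilon$,
$$|\theta\cdot(\hat L(u)-L(u))|\le2\Theta+\|\bar X-\mathbb EX\|+2M\sqrt d\,(\eta_R+x)+\{8Md\log(e/u_0)\,\hat{\mathcal E}\}^{1/2}.\tag{4.4}$$
Take suprema and expectations, and apply Lemma 4.

(iii) The components of $\hat L\oslash\bar X$ lie in $[0,1]$, and the population means are at least $1/4$. Since $\bar X-\mathbb EX=\hat L(1)-L(1)$,
$$|\hat G-G|\le16\,d^{-1/2}\sup_u\|\hat L(u)-L(u)\|.\tag{4.5}$$
Now apply (ii). ∎

**Remark 1.** The conditional curves $L(u)/u$ and $K(u)/u$ are estimated by dividing $\hat L(u)$ and $\hat K(u)$ by the proportion of gridpoints of norm at most $u$. That proportion is within $\eta_R$ of $u$. Bounds (i) and (ii) therefore extend to them on $[\varepsilon,1]$ when $\eta_R\le\varepsilon/2$, with constants depending also on $\varepsilon$.

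## 5. Minimax lower bounds

The idea is as follows. Confining a subpopulation to about $n$ atoms creates a transportation cost of order $\sqrt d\,n^{-2/d}$ per unit of radius. The optimal map can reduce this cost by assigning that subpopulation to small radii. A single attribute, whose reference coordinate has size $d^{-1/2}$, resists only at scale $d^{-1/2}$. We arrange that the confinement cannot be detected from the sample.

### 5.1 A homogeneous potential

Let $d\ge220$ and $\kappa\in\{1,\lfloor d/2\rfloor\}$. Let $\theta_1,\theta_2$ be the normalized indicator vectors of $\{1,\dots,\kappa\}$ and $\{\kappa+1,\dots,2\kappa\}$. Denote their span by $F$ and the orthogonal projection onto $F^\perp$ by $\Pi$. Then $\|\Pi x\|_\infty\le2\|x\|_\infty$.

Write $S=\varrho\,\omega+\sqrt{1-\varrho^2}\,V$. Here $\omega$ is uniform on the unit circle of $F$, and $V$ has the uniform law $\sigma$ on the unit sphere $\Sigma$ of $F^\perp$. The variables $R,\varrho,\omega,V$ are independent, and $\mathbb E\varrho\le\sqrt{2/d}$.

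Define $s(v)=\|v\|_1/d$ and the convex, positively homogeneous function
$$h(v)=\sum_j\{v_j^2+s(v)^2\}^{1/2}.$$
For $v'\in\Sigma$, let $\beta_j=\arctan(v'_j/s(v'))$, and put
$$\xi(v')=\Pi\Big(\sin\beta_j+\operatorname{sign}(v'_j)\,\frac1d\sum_i\cos\beta_i\Big)_{j\le d},\qquad B(z,v')=h(\Pi z)-z\cdot\xi(v').$$
Note that $\|\xi(v')\|_\infty\le4$.

**Lemma 5.** *We have $B\ge0$ and $B(v',v')=0$. For $0<t\le1$,*
$$\mathbb P\big(B(S,v')\le t^2\sqrt d\big)\le27\,(8e)^d\,t^{d-3}.$$

*Proof.* Let $v=\Pi z$, which we may assume nonzero, and let $s=s(v)$. Set
$$a_j=v_j\sin\beta_j+s\cos\beta_j,\qquad b_j=v_j\cos\beta_j-s\sin\beta_j,\qquad h_j=(a_j^2+b_j^2)^{1/2}.$$
Then $h(v)=\sum_jh_j$ and $z\cdot\xi(v')\le\sum_ja_j$. For $z=v'$, equality holds and $a_j=h_j$. This proves the first two claims, and also
$$B(z,v')\ge\sum_j(h_j-a_j)\ge\sum_j\frac{b_j^2}{2h_j}\ge\frac{(\sum_j|b_j|)^2}{2h(v)}.$$

Consider the norm $N(x)=\sum_j|x_j|\cos\beta_j$ and the vector $y=(\tan\beta_j)_j$. Suppose $\|z\|\le1$ and $B(z,v')\le t^2\sqrt d$. Since $h(v)\le2\sqrt d$,
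$$N(v-sy)=\sum_j|b_j|\le2t\sqrt d.$$
The point $z-v+sy$ belongs to the three-dimensional space $F+\mathbb Ry$ and has $N$-norm at most $2\sqrt d$. All such $z$ are therefore covered by $(3/t)^3$ $N$-balls of radius $4t\sqrt d$.

By the arithmetic–geometric mean inequality,
$$\prod_j\frac1{\cos\beta_j}\le\Big\{\frac1d\sum_j\Big(1+\frac{|v'_j|}{s(v')}\Big)\Big\}^d=2^d.$$
Each covering ball thus has volume at most $(16t\sqrt d)^d/d!$. The Euclidean unit ball has volume at least $(2/\sqrt d)^d$. So the relative volume of these $z$ is at most $27t^{-3}(8td)^d/d!\le27(8e)^dt^{d-3}$. By homogeneity of $B(\cdot,v')$, this also bounds the stated probability. ∎

### 5.2 Two indistinguishable priors

Put $\tau=\sqrt d\,n^{-2/d}$. For a probability measure $\sigma'$ on $\Sigma$, let $\mathsf B(\sigma')$ be the infimum of $\mathbb EB(V,V')$ over couplings with $V\sim\sigma$ and $V'\sim\sigma'$.

**Lemma 6.** *Let $n\ge1000$ and $0<\gamma\le1/2$. There are random probability measures $\sigma_0,\sigma_1$ on $\Sigma$ with the following properties.*

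(i) *The laws of $n$ conditionally i.i.d. draws from $\sigma_0$ and from $\sigma_1$ are within $1/10$ in total variation.*

(ii) *With probability at least $9/10$, $\mathsf B(\sigma_0)<C\sqrt\gamma\,\tau$.*

(iii) *With probability at least $9/10$, $\mathsf B(\sigma_1)<C\tau$ and $\sigma_1$ is supported on at most $Cn(\log n)^2/\gamma$ points.*

*Proof.* Let $m=2n$, $k=\lceil2\log m\rceil$ and $a=\gamma/(2k^2)$. For polynomials $f$ of degree at most $k$, the Markov brothers' inequality states that $\sup_{[0,1]}|f'|\le2k^2\sup_{[0,1]}|f|$. It implies
$$|f(0)|\le(1-\gamma)^{-1}\sup_{[a,1]}|f|.$$
By Hahn–Banach, some signed measure $\chi$ on $[a,1]$, of norm at most $(1-\gamma)^{-1}$, satisfies $\int f\,d\chi=f(0)$ for all these $f$. With $b=\chi^+([a,1])$, the probability measures
$$\nu_0=(\delta_0+\chi^-)/b,\qquad\nu_1=\chi^+/b$$
have equal moments up to order $k$, and $\nu_0(\{0\})\ge1-\gamma$.

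For $i=0,1$, let $(w_l,V_l)$ be a Poisson process on $[a,1]\times\Sigma$ with intensity $mw^{-1}\nu_i(dw)\sigma(dv)$. Set
$$M_i=m\,\nu_i(\{0\})\,\sigma+\sum_lw_l\delta_{V_l}.$$
Its total mass $|M_i|$ has mean $m$ and variance at most $m$. Let $\sigma_i=M_i/|M_i|$, with $\sigma_i=\sigma$ if $M_i=0$.

Given $M_i$, draw a Poisson process with intensity $M_i$. By the marking theorem, its sites of multiplicities $j=1,2,\dots$ form, unconditionally, independent Poisson processes with intensities $\mu_{ij}\sigma$, where
$$\mu_{ij}=\frac m{j!}\int e^{-w}w^{j-1}\nu_i(dw).$$
Expand $e^{-w}$ and use the matching moments. The total variation distance between the two processes is at most
$$\sum_j|\mu_{0j}-\mu_{1j}|\le m\sum_{r\ge k+2}\frac{2^r}{r!}\le me^{-k}\le\frac1m.$$
The number of points has mean $m$ and variance at most $2m$, so it is less than $n$ with probability at most $8/m$. Otherwise, $n$ points selected at random without replacement are conditionally i.i.d. from $\sigma_i$. The distance in (i) is thus at most $17/m$.

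The atomic mass $W_i=\sum_lw_l$ satisfies $\mathbb EW_0\le m\gamma$ and $\mathbb EW_1=m$. For $v,v'\in\Sigma$, Lemma 5 gives
$$B(v,v')\le B(v,v')+B(v',v)=(v-v')\cdot(\xi(v)-\xi(v')).$$
Leave the diffuse mass in place. Given the weights, apply Lemma 3 to the normalized atomic part, for the pair $(V,\xi(V))$, with $p=\infty$ and $\nu=W_i^2/\sum_lw_l^2\ge W_i$. By Jensen's inequality,
$$\mathbb E\big[|M_i|\,\mathsf B(\sigma_i)\big]\le C\sqrt d\,(\mathbb EW_i)^{1-2/d}.$$
Moreover, $\mathbb P(|M_i|<m/2)\le4/m$, and the expected number of atoms is at most $m/a$. Markov's inequality yields (ii) and (iii). ∎

### 5.3 Lower bounds for the curves and the Gini index

Denote by $\mathfrak R_n(\vartheta;\mathcal M)=\inf_{\tilde\vartheta}\sup_{\mathcal M}\mathbb E|\tilde\vartheta-\vartheta|$ the minimax risk for a real parameter $\vartheta$ over a model $\mathcal M$. Randomized estimators are allowed.

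**Proposition 2.** *For all $d\ge220$ and $n\ge1$,*
$$\begin{aligned}\mathfrak R_n\big(K(1/2);\mathcal Q_{d,\infty}\big)&\ge c\,n^{-384/d^2}\min(1,\sqrt d\,n^{-1/d}),\\ \mathfrak R_n\big(L^{(1)}(1/2);\mathcal G_d\big)&\ge c\,n^{-384/d^2}\min(1,d\,n^{-2/d}),\\ \mathfrak R_n\big(G;\mathcal G_d\big)&\ge c\,n^{-384/d^2}\min(1,\sqrt d\,n^{-2/d}).\end{aligned}$$

*Proof.* Use $\kappa=1$ for the first two bounds and $\kappa=\lfloor d/2\rfloor$ for the third. Put $\delta=d\,n^{-2/d}=\sqrt d\,\tau$.

Minimax risks are nonincreasing in $n$. At $n_*=\lceil(d/\sqrt\kappa)^{d/2}\rceil$, the relevant right-hand side is bounded below by a universal constant. It therefore suffices to consider $n\ge n_*$, so that $\delta\le\sqrt\kappa$ and $\tau\le1$.

For a sufficiently small universal $\alpha_0$, set
$$\alpha=\alpha_0\,n^{-96/d^2},\qquad\gamma=\alpha^{24}n^{-8/d},$$
and take $\sigma_0,\sigma_1$ from Lemma 6.

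*Step 1: the distributions.* Divide the unit circle of $F$ into $J$ equal arcs, called cells, the first centered at $\theta_1$. Let $A$ be the union of the central $\alpha$-fractions of the cells. Define $J$ and a map $\lambda$ from the circle to $F$ as follows.

- For the Kakwani function, take $J=\lceil1/(\alpha\sqrt\delta)\rceil$ and $\lambda(\omega)=\omega$.
- For the other two targets, take $J=1$ and $T=\alpha^2\delta\tan(\pi\alpha)$. Let $\lambda(\omega)$ maximize the scalar product with $\omega$ among the three points $T\theta_1$ and $\pm\alpha^2\delta\,\theta_2$. Then $\theta_1\cdot\lambda=T\mathbf 1_A$ almost everywhere, and $T\ge\alpha^3\delta$.

In both cases, $\|\lambda(\omega)\|_\infty\le1$. The function $b(\omega,\omega')=\omega\cdot(\lambda(\omega)-\lambda(\omega'))$ is nonnegative, and is at most $C\alpha^2\delta$ when $\omega$ and $\omega'$ share a cell.

For a probability measure $\sigma'$ on $\Sigma$, let $\mathrm P[\sigma']$ be the law of
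$$X=\lambda(\omega')+\xi(V')\in[-5,5]^d.$$
Here $\omega'$ is uniform on the circle. Given $\omega'$, the variable $V'$ has law $\sigma'$ if $\omega'\in A$, and law $\sigma$ otherwise. By Lemma 6(i), the laws of samples of size $n$ from $\mathrm P[\sigma_0]$ and $\mathrm P[\sigma_1]$ are within $1/10$ in total variation.

The law $\mathrm P[\sigma]$ has potential $\psi_0(z)=\max_{\omega'}z\cdot\lambda(\omega')+h(\Pi z)$. Its quantile function satisfies $Q_0(Z)=\lambda(\omega)+\xi(V)$, which is independent of $R$. The conjugate $\psi_0^*$ vanishes at every point $\lambda(\omega')+\xi(v')$, so the associated gap is
$$\Gamma_0(Z,X)=R\varrho\,b(\omega,\omega')+R\,B(S,V').\tag{5.1}$$

Below, $(Z,X)$ is the optimal coupling of $\mathrm U_d$ and $\mathrm P[\sigma_i]$, extended to include $(\omega',V')$. It minimizes $\mathbb E\Gamma_0$ among all couplings. We fix realizations of $\sigma_0$ and $\sigma_1$ with the properties in Lemma 6(ii) and (iii).

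*Step 2: under $\sigma_0$, the quantile function is close to $Q_0$.* Consider the following competing coupling. Take $\omega'=\omega$. Take $V'=V$ when $\omega\notin A$, and otherwise use a nearly optimal coupling for $\mathsf B(\sigma_0)$. By (5.1),
$$\sqrt d\,\mathbb E\Gamma_0(Z,X)\le C\sqrt{d\gamma}\,\tau=C\alpha^{12}\tau^2n^{-2/d}.$$
Apply Lemma 2 to $Q_0$ with $M=5$ and $u=\alpha^5\tau$. Since $u\ge(\alpha n^{-1/d})^5$, we obtain, for every $j$,
$$\mathbb E|X^{(j)}-Q_0^{(j)}(Z)|\le10u+C\alpha^6\tau n^{-1/d}\sqrt{\log(e/u)}\le C\alpha^5\tau.\tag{5.2}$$

*Step 3: under $\sigma_1$, the subpopulation $\{\omega'\in A\}$ is central.* Consider another competing coupling.

- If $R\le\alpha$, draw $\omega'$ uniformly from the part of $A$ in the cell of $\omega$, and use a nearly optimal coupling for $\mathsf B(\sigma_1)$.
- If $R>\alpha$, draw $\omega'$ uniformly from the rest of that cell, and take $V'=V$.

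Its second marginal is $\mathrm P[\sigma_1]$. Hence the optimal coupling satisfies
$$\mathbb E\Gamma_0(Z,X)\le C\alpha^2\delta\,\mathbb E\varrho+C\alpha^2\tau\le C\alpha^2\tau.$$

Apply Lemma 5 with $t=\alpha^{1/4}n^{-1/d}$, and take a union bound over the atoms of $\sigma_1$. Using $(\log n)^2\le4d^2n^{1/d}$, the probability that $B(S,v')\le\alpha^{1/2}\tau$ for some atom $v'$ is at most
$$C^dn^{12/d}\alpha^{(d-3)/4-24}\le\alpha^{d/8-25}\le\alpha^2.$$
The first inequality holds because $\alpha^{d/8}=\alpha_0^{d/8}n^{-12/d}$ and $\alpha_0$ is small. The second uses $d\ge220$.

Outside this event, $\omega'\in A$ and $R>1/4$ imply $\Gamma_0\ge\alpha^{1/2}\tau/4$. By Markov's inequality,
$$\mathbb P(\omega'\in A,\ R>1/4)\le C\alpha^{3/2},\qquad\text{whereas}\qquad\mathbb P(\omega'\in A)=\alpha.\tag{5.3}$$

*Step 4: separation.* For the Kakwani function, let $Y=g(X)$, where $g(x)$ is half the distance from $(x_1,x_2)$ to the complement of $A$ in the unit circle. Here $(X^{(1)},X^{(2)})=\omega'$. Thus $Y$ vanishes off $\{\omega'\in A\}$ and is at most $C\alpha/J$. Its mean $\bar g$ does not depend on $\sigma'$, and
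$$\bar g\ge c\alpha^2/J\ge c\alpha^3\sqrt\delta/2.$$
Since $\tau\le\sqrt\delta$ and $\alpha_0$ is small, (5.2) and (5.3) give
$$K(1/2)\le\bar g/2+C\alpha^5\tau\le0.6\,\bar g\quad\text{under }\sigma_0,$$
$$K(1/2)\ge\bar g-C\alpha^{5/2}/J\ge0.9\,\bar g\quad\text{under }\sigma_1.$$

For the other two targets, $\theta_1\cdot\mathbb EX=T\alpha\ge\alpha^4\delta$. Under $\sigma_1$, (5.3) yields $\theta_1\cdot L(u)\ge0.9\,T\alpha$ for all $u\ge1/4$. When $\kappa=1$, (5.2) yields $L^{(1)}(1/2)\le0.6\,T\alpha$ under $\sigma_0$.

When $\kappa=\lfloor d/2\rfloor$, consider
$$G^\circ=d^{-1/2}\int_0^1\|L(u)-u\,\mathbb EX\|\,du.$$
This vanishes for $\mathrm P[\sigma]$, so (5.2) gives $G^\circ\le C\alpha^5\tau$ under $\sigma_0$. Under $\sigma_1$, integration over $[1/4,1/2]$ gives $G^\circ\ge\alpha^4\tau/10$.

*Step 5: conclusion.* Replace $X$ by $(\frac12,\dots,\frac12)+X/20$, which lies in $[1/4,3/4]^d$, and $Y$ by $Y/20$. The quantile function undergoes the same affine change. The new laws belong to the stated models, and their Gini index lies between $2G^\circ/15$ and $2G^\circ/5$.

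For each target, the values under the two priors thus lie, with probability at least $9/10$, on opposite sides of a fixed interval. Its length $l$ is at least $c\alpha^3\sqrt\delta$, $c\alpha^4\delta$ and $c\alpha^4\tau$, respectively.

Compare an estimator of maximal risk $r$ with the midpoint of that interval. This gives a test whose two error probabilities sum to at most $1/5+4r/l$. By Step 1, the sum is at least $9/10$. Hence $r\ge l/6$. ∎

**Remark 2.** The lower bounds persist for densities bounded away from zero and infinity on $[0,1]^d$, with bounds depending on $n$ and $d$. To see this, replace $X$ by a uniform point of the cube with probability $\epsilon$, and otherwise add uniform noise on $[-\epsilon,\epsilon]^d$. Compute $Y$ from the perturbed vector. Total variation between the sample laws cannot increase. Since $\Gamma(z,\cdot)$ is $2$-Lipschitz, the new optimal coupling has gap at most $4\epsilon\sqrt d$ relative to the old law. By Lemma 2, the three targets converge to their old values as $\epsilon\to0$, uniformly over the laws used.

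## 6. Optimal rates and consistency in growing dimension

### 6.1 The minimax risk for Kakwani functions

**Proposition 3.** *If $d\ge220$ and $\log n\le d^2$, then*
$$c\min(1,\sqrt d\,n^{-1/d})\le\inf_{\tilde K}\sup_{\mathcal Q_{d,\infty}}\mathbb E\sup_{1/2\le u\le1}|\tilde K(u)-K(u)|\le C\min(1,\sqrt d\,n^{-1/d}).$$
*The upper bound is attained by $\hat K$ on the rotated regular grid (3.1).*

*Proof.* Combine Proposition 1(i), where $\Delta\le Cn^{-2/d}$, with Proposition 2, where $n^{-384/d^2}\ge e^{-384}$. ∎

The same holds on $[\varepsilon,1]$ for every fixed $\varepsilon\in(0,1/2]$, with $C$ depending on $\varepsilon$.

### 6.2 Necessary and sufficient conditions for consistency

**Proposition 4.** *For any sequence $d=d_n\ge2$, the following are equivalent as $n\to\infty$.*

(a) *$n^{2/d}/d\to\infty$.*

(b) *For every $p>1$, the estimator on the rotated grid (3.2) satisfies $\sup_{\mathcal Q_{d,p}}\mathbb E\sup_{0\le u\le1}|\hat K(u)-K(u)|\to0$.*

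(c) *There are nonrandom regular grids on which $\sup_{0\le u\le1}|\hat K(u)-K(u)|\to0$ almost surely, for every sequence of laws in $\mathcal Q_{d,\infty}$ with $|Y|\le1$.*

(d) *$\mathfrak R_n(L^{(1)}(1/2);\mathcal G_d)\to0$.*

*Likewise, $\mathfrak R_n(G;\mathcal G_d)\to0$ if and only if $n^{4/d}/d\to\infty$. In that case, on suitable nonrandom regular grids, $\hat G-G\to0$ almost surely for every sequence of laws in $\mathcal G_d$.*

*Proof.* Taking $Y=X^{(1)}$ shows that (b) implies (d). So does (c), by bounded convergence along nearly least favorable laws. If $n^{2/d}/d$ is bounded along a subsequence, then along it $d\to\infty$ and $n^{1/d^2}\to1$. Proposition 2 then contradicts (d). Thus (d) implies (a).

Assume (a). Then $d=O(\log n)$ and, for every fixed $b\ge0$,
$$d\,n^{-2/(d+b)}=d^{b/(d+b)}\,(d\,n^{-2/d})^{d/(d+b)}\to0.\tag{6.1}$$
Proposition 1(i) and (3.2) give (b). It remains to prove (c), for which we take $n_R$ as in (3.2).

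*Choice of directions.* Let
$$\mathsf D=\sup_f\Big|\frac1{n_S}\sum_lf(s_l)-\mathbb Ef(S)\Big|,$$
the supremum being over convex $1$-Lipschitz functions on $\mathbb R^d$ with $f(0)=0$. We bound $\mathsf D$ by Dudley's (1974) approximation argument.

For $\gamma\le1$, cover the ball of radius $2$ by $(5/\gamma)^d$ balls of radius $\gamma$. Consider the points $z+y$ with $\|z\|\le1$ and $y\in\partial f(z)$. In each covering ball containing such a point, retain one, say $z'+y'$. For any other such point in that ball,
$$0\le f(z)-f(z')-y'\cdot(z-z')\le(y-y')\cdot(z-z')\le\gamma^2.$$
Take the maximum of the retained affine functions, and round their slopes and intercepts to precision $\gamma^2$. This gives a $3\gamma^2$-net for the class on the closed unit ball, of log-cardinality at most $(C_0/\gamma)^{d+1}$ with $C_0$ universal.

For i.i.d. uniform directions, Hoeffding's inequality and a union bound give
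$$\mathbb E\mathsf D\le6\gamma^2+C\{(C_0/\gamma)^{d+1}/n_S\}^{1/2}.$$
Choose $\gamma=C_0n_S^{-1/(d+5)}$, using $\mathsf D\le2$ if this exceeds one. We can thus fix directions for which
$$\mathsf D\le Cn_S^{-2/(d+5)}\le Cn^{-2/(d+10)}.$$

*Choice of coupling.* There is a coupling of $S$ with a uniform index $l$ such that $\mathbb E\|\mathbb E[S\mid l]-s_l\|\le\mathsf D$. This is an instance of barycentric duality (Gozlan et al., 2017), which we verify directly. By the minimax theorem, the smallest value of this expectation is
$$\max_{\|y_l\|\le1}\Big\{\mathbb E[y_l\cdot s_l]-\max_{\text{couplings}}\mathbb E[y_l\cdot S]\Big\}.$$
By Kantorovich duality, the inner maximum equals $\mathbb Ef(S)+\mathbb Ea_l$ for some function $f(z)=\max_l(y_l\cdot z-a_l)$. Since $y_l\cdot s_l\le f(s_l)+a_l$, the expression in braces is at most $\mathsf D$.

Use this coupling, with the monotone coupling of the radii, to define $Z',X',X''$ as in Section 4.1. Conditioning on the selected gridpoint and on $l$ gives
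$$\mathbb E'[(Z'-Z)\cdot X']\le\sqrt d\,(\eta_R+\mathsf D).$$
Assignment duality provides a convex $\sqrt d$-Lipschitz function $f(z)=\max_i(z\cdot X_i-a_i)$ with $\mathbb E'[Z'\cdot X']=\mathbb E'f(Z')+n^{-1}\sum_ia_i$. Therefore
$$\mathbb E'[Z\cdot X'']-\mathbb E'[Z'\cdot X']\le\mathbb E'[f(Z)-f(Z')]\le\sqrt d\,(\eta_R+\mathsf D).$$
Adding the two inequalities, we obtain for every sample
$$\hat{\mathcal E}\le\mathcal E_n+2\sqrt d\,(\eta_R+\mathsf D).$$

*Almost sure convergence.* Changing one observation changes $\mathcal E_n$ by at most $4\sqrt d/n$. McDiarmid's inequality and the Borel–Cantelli lemma give, almost surely,
$$\mathcal E_n\le\mathbb E\mathcal E_n+O\big(\sqrt{d\log n/n}\big).$$
By Lemma 4 and (6.1), $\sqrt d\,\hat{\mathcal E}\to0$ almost surely.

The reduction leading to (4.3) uses only $Z\sim\mathrm U_d$ and $|R-R'|\le\eta_R$, and it holds with $M=1$ and any $u_0\in(0,1]$. By Hoeffding's inequality and Borel–Cantelli, $W(1)$ tends to zero almost surely, as does the largest absolute partial sum of the ordered residuals divided by $n$. The upper limit of the uniform error is therefore at most $4u_0$. Letting $u_0\downarrow0$ proves (c).

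For the Gini index, necessity follows from Proposition 2 in the same way. For sufficiency, (6.1) holds with $\sqrt d$ in place of the leading factor $d$, so $\hat{\mathcal E}\to0$ almost surely. Also $d^{-1/2}\|\bar X-\mathbb EX\|\to0$ almost surely, by Hoeffding's inequality. Inequality (4.4) holds with $M=1$, $\Theta=0$, $\varepsilon=0$ and any fixed $x=u_0\in(0,1]$. Let $n\to\infty$, then $u_0\downarrow0$, and apply (4.5). Bounded convergence gives the claim for the risk. ∎

**Remark 3.** Condition (a) holds if $d\le2\log n/\log\log n$, and fails if $d\ge(2+\epsilon)\log n/\log\log n$ for some $\epsilon>0$. For the Gini index, the constant $2$ becomes $4$. To first order, a sample therefore supports twice as many attributes for the index as for an individual curve.

**Remark 4.** For Lorenz functions and the Gini index, the thresholds are sharp, but the upper and lower rates differ by a square root. For Kakwani functions in a fixed large dimension, the exponent $1/d$ is determined up to $O(d^{-2})$. No optimality is claimed for small $d$, and the constants $220$ and $384$ have not been optimized. Finally, we do not treat the Lorenz function of one distribution with respect to another, whose estimator requires interpolating the empirical ranks outside the sample.
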